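\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.75in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\tp}{{\mathsf T}}

\title{Sparse Nonlinear Canonical Correlation Analysis of Several Data Sets: Estimation by Linear Programming and a Matching Low-Degree Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to find sparse canonical vectors efficiently when several high dimensional data sets are associated in an unknown, possibly nonlinear way. Each data set is Gaussian apart from one sparse canonical variate, and has an unknown covariance matrix with bounded spectrum. The variates have an arbitrary fixed joint law with exponential tails. For each canonical vector we give an explicit threshold, determined by the dimensions, the sparsities and the set of nonzero joint cumulants of the variates. Above the threshold by a polylogarithmic factor, a polynomial time method based on linear programming is consistent. Below it by a factor $D^C$, no polynomial of degree $D$ in the data achieves nontrivial error, provided the variates contain some Gaussian noise and the sparsity is at least $D^C$. For two data sets with normal variates the threshold has a closed form in terms of the Hermite expansion of their joint law. With three data sets new fractional exponents appear: a vector that is itself below its threshold can serve as a relay, and lower the threshold of another by a power of the dimension.
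\end{abstract}

\section{Introduction}

Integrative studies record several types of measurements, such as methylation, gene expression and clinical covariates, on the same subjects. Sparse canonical correlation analysis (CCA) summarizes each type by a combination of a few of its variables. Safo, Ahn, Jeon and Jung (2016) proposed to compute such combinations by a linear program, called SELP. They closed with two open directions for CCA: more than two data sets, and nonlinear association. We treat both at once and ask at what sample size efficient estimation becomes possible.

\subsection{Nonlinear Association among Several Data Sets}

We observe $n$ independent copies of $(X_1,\dots,X_m)$, where $X_d\in\mathbb R^{p_d}$ has mean zero and covariance $\Sigma_d$. We call $X_d$ the $d$th \emph{view} and put $p=\sum_dp_d$. Each view has a canonical vector $v_d$ with $v_d^\tp\Sigma_dv_d=1$, and
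\begin{equation}\label{model}
X_d=b_dU_d+\xi_d,\qquad b_d=\Sigma_dv_d,\qquad \xi_d\sim N(0,\Sigma_d-b_db_d^\tp),
\end{equation}
where $U=(U_1,\dots,U_m),\xi_1,\dots,\xi_m$ are independent. Thus $U_d=v_d^\tp X_d$ is the canonical variate, and the views depend on each other only through $U$. When $m=2$ and $U$ is normal, this is the usual CCA model with one canonical pair. A scalar covariate or label is a view with $p_d=1$.

For $\kappa\in\{0,1,\dots\}^m$, let $c_\kappa$ be the joint cumulant of $U$ in which $U_d$ appears $\kappa_d$ times. Write $|\kappa|=\sum_d\kappa_d$ and $r^\kappa=\prod_dr_d^{\kappa_d}$, and let $\iota_d$ be the $d$th unit multi-index. Call $\kappa$ \emph{eligible} if $|\kappa|\ge2$ and $\kappa\notin\{2\iota_1,\dots,2\iota_m\}$. Define
\[
\Kc=\{\kappa\text{ eligible}:c_\kappa\ne0\},\qquad \Kc_d=\{\kappa\in\Kc:\kappa_d\ge1\}.
\]
We use the following conditions, the last one only for the lower bound.
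\begin{itemize}
\item[(A1)] $K^{-1}I\preceq\Sigma_d\preceq KI$, and $v_d$ has at most $s_d$ nonzero entries, $1\le s_d\le p_d$.
\item[(A2)] The law of $U$ is fixed. Its coordinates have mean zero and variance one, its moment generating function is finite near the origin, and every $\Kc_d$ is nonempty.
\item[(A3)] $U=W+\sqrt\eta\,G$ for some $\eta>0$, where $W,G_1,\dots,G_m$ are independent and $G_d\sim N(0,1)$. We also allow $G_d=0$ when $s_d=1$.
\end{itemize}
By Dickson's lemma each $\Kc_d$ has finitely many minimal elements in the coordinatewise order. Let $k_0$ be an upper bound on $|\kappa|$ over all of them. Constants $c,C$ depend only on $m$, $K$, $k_0$, $\eta$, the law of $U$ and the tuning constant $C_0$ below. They do not depend on $n$, $p_d$ or $s_d$.

\subsection{Earlier Work}

SELP is a Dantzig-type program (Cand\`es and Tao, 2007) for the generalized eigenvalue problem. It converts an entrywise estimate of $\Sigma_dv_d$ into a sparse estimate of $v_d$. Safo et al.\ (2016) prove consistency under the assumption that the nonsparse eigenvector supplies such an estimate, and leave the assumption to be checked in each application. Our starting point is that every eligible cumulant tensor in (\ref{model}) is a multiple of a tensor product of the vectors $\Sigma_dv_d$. SELP can therefore be fed with higher cumulants, with no structure imposed on $\Sigma_d$.

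For two Gaussian views, Gao, Ma and Zhou (2017) attain the minimax rate in polynomial time when $n\gtrsim s_1s_2\log p$. They show that a condition of this kind is needed for $s_1=s_2$ under the planted clique hypothesis. Laha and Mukherjee (2023) study the same model through low-degree polynomials, and Du, Hu and Lepsveridze (2026) find the sharp threshold without sparsity. Gao and Ma (2023) treat linear association among several views. For nonlinear CCA, Xia (2008) uses one index per view, Balakrishnan, Puniyani and Lafferty (2012) use sparse additive functions, and Han, Matthes and Shen (2026) study identifiability through Hermite expansions.

The closest results concern Gaussian index models with known covariance. Suppose that one view is a scalar response, related to the other at lowest Hermite order $k\ge2$. The threshold is then $p^{k/2}$ (Damian et al., 2024), or $s^k$ for sparsity $s\ll\sqrt p$ (Chen et al., 2025). Dudeja and Hsu (2024) study dense views of equal dimension with one product interaction. With several indices in a common space, the threshold is governed by a ``leap'', in which directions are learned in groups, one after another (Abbe et al., 2023; Damian, Lee and Bruna, 2025). Tabanelli et al.\ (2025) find a related effect between a matrix and a tensor with a shared spike.

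We give one formula for every law satisfying (A2) and (A3) and all dimensions and sparsities, with an algorithm that allows unknown covariances. To our knowledge the formula is new already for two nonlinearly related sparse views, and for three Gaussian views. It is not of leap type, because estimates whose correlation with the truth tends to zero can determine the answer.

Section \ref{sec:method} presents the threshold, the estimator and the two main theorems. Section \ref{sec:cca} evaluates the threshold for two and three views. Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\section{Sparse Estimation from Cumulants by Linear Programming}\label{sec:method}

Put
\[
a_e=\min\{s_e,\sqrt{p_e}\},\qquad w_e(x)=\min\{p_ex^2,\,s_ex\},
\]
so that $w_e(1/a_e)=1$. The threshold for view $d$ is
\begin{equation}\label{nstar}
n_d^*=\max_{r\in\prod_e[1/a_e,\,1]}\ \min\Big\{\frac{w_e(r_e)}{r^\kappa}\ :\ e=d\text{ or }r_e<1,\quad \kappa\in\Kc_e\Big\}.
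\end{equation}
Only minimal elements of $\Kc_e$ matter. Once the set $\{e:r_e=1\}$ is fixed, (\ref{nstar}) is a linear program in $\log r$, and the maximum is attained. The choice $r=(1,\dots,1)$ gives $n_d^*\ge s_d$.

Informally, $r_e$ measures how much is known about view $e$. The level $1/a_e$ is free, and $r_e=1$ means that the view is known. The cumulant $c_\kappa$ offers a gain $nr^\kappa$, and progress in view $e$ costs $w_e(r_e)$. So $n_d^*$ is the largest sample size at which some state blocks all progress. This balance is in the spirit of the Franz--Parisi criterion of Bandeira et al.\ (2022).

\subsection{The Estimator}

Let $\kappa$ be eligible with $|\kappa|=k$, and let $\omega=\exp(2\pi\mathrm i/k)$. From $k$ independent observations form
\[
\tilde X_e=\sum_{l=1}^k\omega^lX_e^{(l)},\qquad T=\frac1k\operatorname{Re}\bigotimes_e\tilde X_e^{\otimes\kappa_e}.
\]
This is the unbiased cumulant estimator of Good (1975). It does not require $\Sigma_e$.

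For each view we keep a list $\Lc_e$ of positive semidefinite matrices of unit Frobenius norm. A matrix $Q\in\Lc_e$ is useful when $b_e^\tp Qb_e$ is large. Initially $\Lc_e$ contains $I/\sqrt{p_e}$ and the $p_e$ diagonal matrices with a single entry equal to one.

A \emph{candidate} for view $d$ consists of an eligible $\kappa$ with $\kappa_d\ge1$ and $|\kappa|\le k_0$, together with one $Q_e\in\Lc_e$ for each $e$. Put $\kappa'=\kappa-\iota_d$ and $\mathbf Q=\bigotimes_eQ_e^{\otimes\kappa'_e}$, and arrange $T$ as a matrix with $p_d$ rows. A batch of $2k_0\nu$ observations gives two independent averages $\bar T,\bar T'$ of $\nu$ copies of $T$. Define
\[
\hat M=\tfrac12\big(\bar T\mathbf Q\bar T'^\tp+\bar T'\mathbf Q\bar T^\tp\big).
\]
Pair statistics of this type are used by Damian, Lee and Bruna (2025). Starting from every coordinate is also used for sparse principal components by Kumar et al.\ (2026).

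A \emph{round} takes $n'$ fresh observations and splits them into $\ell+1$ batches, where $\ell=\lceil4(m+4)\log p\rceil$ and $\nu=\lfloor n'/(2k_0(\ell+1))\rfloor$. Using the lists as they stood at the start of the round, it does the following for each $d$.
\begin{enumerate}
\item For each candidate, compute the entrywise median $\check M$ of $\hat M$ and the median $\check t$ of $\operatorname{tr}\hat M$ over the first $\ell$ batches.
\item \emph{Dense step.} Take the candidate with the largest $\check t$ and compute $\hat M$ on the last batch. Add its positive semidefinite part, normalized, to $\Lc_d$.
\item \emph{Sparse step.} Take the candidate and index $j$ with the largest $\check M_{jj}$, and set $\hat b=\check M_{\cdot j}/\check M_{jj}^{1/2}$. With $S_d$ the average of $X_dX_d^\tp$ over the round, solve the SELP problem
\begin{equation}\label{selp}
\min_u\|u\|_1\quad\text{subject to}\quad\|\hat b-S_du\|_\infty\le C_0/\sqrt\nu.
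\end{equation}
Call the solution $\hat v_d$ and add $\hat v_d\hat v_d^\tp/\|\hat v_d\|_2^2$ to $\Lc_d$.
\end{enumerate}
A step whose result is undefined is skipped. We divide half of the sample equally among $L=m\lceil\log_2p\rceil+1$ rounds. A final round uses the other half and returns its vectors $\hat v_d$. The running time is polynomial in $n$ and $p$. The inputs are $k_0$ and $C_0$; the sparsities, the covariances and the set $\Kc$ are not needed.

\subsection{Consistency}

\begin{thm}\label{thm:upper}
Assume (A1) and (A2), and let $C_0$ be a sufficiently large constant. If $n\ge Cn_d^*\log^4p$, then with probability at least $1-C/\log p$,
\[
\sin^2\angle(\hat v_d,v_d)\le C\,\frac{n_d^*\log p}{n}.
\]
If $n\ge C\max_en_e^*\log^4p$, then with probability at least $1-C/\log p$, for every $d$,
\[
\sin^2\angle(\hat v_d,v_d)\le C\,\frac{s_d\log p}{n}.
\]
\end{thm}

When $\log(p_d/s_d)\asymp\log p$, the last rate is the minimax rate of linear Gaussian CCA (Gao, Ma and Zhou, 2017). Above the thresholds, the unknown form of the association therefore costs only a constant factor relative to that rate.

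\subsection{A Matching Lower Bound}

Take $\Sigma_e=I$ and draw the vectors $v_e$ independently, as follows. Fix $s_e$ disjoint groups of $q_e=\lfloor p_e/s_e\rfloor$ coordinates. Independently in each group, choose one coordinate uniformly and give it the value $\pm s_e^{-1/2}$ with a random sign. All other coordinates are zero. Since the sign of $v_d$ need not be identifiable, we estimate $v_dv_d^\tp$. The zero estimator has squared Frobenius error one.

\begin{thm}\label{thm:lower}
Assume (A2) and (A3). There is a constant $C$ such that the following holds for every integer $D\ge2$. If $s_d\ge D^C$ and $n\le n_d^*/D^C$, then every $p_d\times p_d$ matrix $f$ whose entries are polynomials of degree at most $D$ in the data satisfies
\[
\E\|f-v_dv_d^\tp\|_F^2\ge1-1/D.
\]
\end{thm}

The coefficients of $f$ may depend on the law of $U$ and on the prior. Polynomials of degree slightly above $\log p$ are a standard proxy for efficient estimators (Schramm and Wein, 2022). For $D=\lceil\log^2p\rceil$ and $s_d\ge D^C$, the sample sizes in the two theorems differ by a power of $\log p$.

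\section{Sparse Nonlinear Canonical Correlation Analysis}\label{sec:cca}

\subsection{Two Data Sets}

\begin{cor}\label{cor:two}
Let $m=2$ and let $U_1$ and $U_2$ each be standard normal. Then
\[
n_1^*=\max\Big\{s_1,\ \min_{(j,k)}\ \min(s_1,\sqrt{p_1})^{\,j}\,\min(s_2,\sqrt{p_2})^{\,k}\Big\},
\]
where $(j,k)$ ranges over the pairs $j,k\ge1$ whose Hermite coefficient $\E[He_j(U_1)He_k(U_2)]$ is nonzero.
\end{cor}

Suppose $s_d\le\sqrt{p_d}$. A nonzero correlation gives the known value $s_1s_2$. A U-shaped association, whose only minimal pair is $(2,1)$, gives $s_1^2s_2$. An association between magnitudes alone, with minimal pair $(2,2)$, gives $s_1^2s_2^2$. When there are several minimal pairs, the ratio of $\log s_1$ to $\log s_2$ decides which one is used. For $p_2=1$ we recover the single index thresholds, now with unknown covariance.

\subsection{Three Data Sets}

Let view 1 be a scalar and view 2 be dense. Let $U_1$ be standard normal and independent of a pair $(V,U_3)$ with standard normal marginals, and set $U_2=(U_1+V)/\sqrt2$. Suppose that $(j,k)$ is the only minimal pair of $(V,U_3)$.

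Every $j,k\ge1$ can occur. Take the density $1+c\,\phi_j(x)\phi_k(y)$ with respect to the standard normal law, where $\phi_j$ is bounded and orthogonal to $He_0,\dots,He_{j-1}$ but not to $He_j$. Adding independent normal noise and rescaling then ensures (A3).

\begin{cor}\label{cor:three}
In this model, let $p_1=1$, $s_2=p_2$, $s_3\le\sqrt{p_3}$ and $s_3^k\le p_2$. Then
\[
n_3^*=\big(p_2^{\,j}s_3^{\,k}\big)^{1/(j+1)},\qquad n_2^*=p_2.
\]
If view 1 is discarded, the threshold for $v_3$ is $p_2^{\,j/2}s_3^{\,k}$.
\end{cor}

For example, take $j=k=2$ and $s_3=p_2^{1/4}$. A joint analysis of views 2 and 3 has threshold $p_2^{3/2}$. Learning $v_2$ from the covariate and then learning $v_3$ has threshold $p_2$. The actual threshold is $p_2^{5/6}$.

The gain comes from one scalar that is independent of view 3. It yields an estimate of $v_2$ with squared correlation of order $n/p_2\to0$, and this is enough to expose $v_3$. The effect is already present for Gaussian data, where $j=k=1$ and the threshold drops from $\sqrt{p_2}\,s_3$ to $\sqrt{p_2s_3}$.

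\section{Discussion}\label{sec:disc}

In model (\ref{model}), the law of the variates affects the threshold only through the set of its nonzero cumulants. The linear program (\ref{selp}) finishes the estimation in every case, and the difficulty lies in constructing its input. Corollary \ref{cor:three} shows that analyzing data sets in pairs, or one after another, can lose a power of the dimension.

Several restrictions remain. Theorem \ref{thm:lower} is unconditional for polynomials, but it does not prove hardness for all polynomial time algorithms. Our estimator is not itself a polynomial. The lower bound says nothing for bounded $s_d$, and we have not optimized the logarithmic factors. The law of $U$ is fixed, so cumulants that shrink with $n$ are not covered. Finally, each view has one variate and Gaussian residuals. Several variates per view would be the natural next case.

\begin{thebibliography}{99}
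\small
\bibitem{ABM} Abbe, E., Boix-Adser\`a, E., and Misiakiewicz, T. (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}.
\bibitem{BPL} Balakrishnan, S., Puniyani, K., and Lafferty, J. (2012). Sparse additive functional and kernel CCA. \emph{ICML}.
\bibitem{FP} Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A., and Zadik, I. (2022). The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}.
\bibitem{Br} Brillinger, D. (1969). The calculation of cumulants via conditioning. \emph{Ann. Inst. Statist. Math.}, 21.
\bibitem{CT} Cand\`es, E. and Tao, T. (2007). The Dantzig selector. \emph{Ann. Statist.}, 35.
\bibitem{Ch} Chen, S., Wu, B., Lu, M., Yang, Z., and Wang, T. (2025). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. \emph{ICLR}; arXiv:2606.15219.
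\bibitem{DLB} Damian, A., Lee, J., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.
\bibitem{DPLB} Damian, A., Pillaud-Vivien, L., Lee, J., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. \emph{COLT}.
\bibitem{DHL} Du, H., Hu, H., and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem{DH} Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 52.
\bibitem{EGV} Even, B., Giraud, C., and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.
\bibitem{GMZ} Gao, C., Ma, Z., and Zhou, H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.}, 45.
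\bibitem{GM} Gao, S. and Ma, Z. (2023). Sparse GCA and thresholded gradient descent. \emph{J. Mach. Learn. Res.}, 24.
\bibitem{Go} Good, I. J. (1975). A new formula for cumulants. \emph{Math. Proc. Cambridge Philos. Soc.}, 78.
\bibitem{HMS} Han, Z., Matthes, S., and Shen, H. (2026). Provable subspace identification of nonlinear multi-view CCA. arXiv:2602.23785.
\bibitem{KSTZ} Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.
\bibitem{LM} Laha, N. and Mukherjee, R. (2023). On support recovery with sparse CCA: information theoretic and computational limits. \emph{IEEE Trans. Inform. Theory}, 69.
\bibitem{RWY} Raskutti, G., Wainwright, M., and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11.
\bibitem{SAJJ} Safo, S., Ahn, J., Jeon, Y., and Jung, S. (2016). Sparse generalized eigenvalue problem with application to canonical correlation analysis for integrative analysis of methylation and gene expression data. arXiv:1611.01066.
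\bibitem{SW} Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50.
\bibitem{TMZK} Tabanelli, H., Mergny, P., Zdeborov\'a, L., and Krzakala, F. (2025). Computational thresholds in multi-modal learning via the spiked matrix-tensor model. Preprint.
\bibitem{Xia} Xia, Y. (2008). A semiparametric approach to canonical analysis. \emph{J. R. Stat. Soc. B}, 70.
\end{thebibliography}

\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:upper}}

We may assume that $p$ is large. By (A1), $\|v_e\|_2^2$ and $\|b_e\|_2^2$ lie in $[1/K,K]$. Since $b_e^\tp v_e=1$,
\begin{equation}\label{bmax}
\|b_e\|_\infty\ge1/\|v_e\|_1\ge(Ks_e)^{-1/2}.
\end{equation}
The \emph{strength} of a candidate for view $d$ is
\[
\mu=c_\kappa^2\prod_e(b_e^\tp Q_eb_e)^{\kappa'_e}\in[0,C].
\]
Put $\theta=\nu\mu$. In the two lemmas we condition on the lists and write $b=b_d$, $v=v_d$, $s=s_d$.

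\begin{lem}\label{lem:var}
We have $\E[\nu\hat M]=\theta bb^\tp$, and for every symmetric matrix $B$,
\[
\operatorname{Var}\langle B,\nu\hat M\rangle\le C\big(\theta\|Bb\|_2^2+\|B\|_F^2\big).
\]
\end{lem}

\begin{proof}
A joint cumulant of order $j$ of $\tilde X$ is $\sum_l\omega^{lj}$ times the corresponding cumulant of $X$. This factor is zero for $1\le j<k$ and equals $k$ for $j=k$. Hence $\E T$ is the cumulant tensor of $X$ of type $\kappa$. The $\xi_e$ do not contribute to an eligible cumulant, so
\[
\E T=c_\kappa b\,\mathbf b^\tp,\qquad \mathbf b=\bigotimes_eb_e^{\otimes\kappa'_e}.
\]
This gives the mean of $\hat M$.

Next we show that
\begin{equation}\label{cov}
\E\langle A,T\rangle^2\le C\|A\|_F^2\quad\text{for every }A.
\end{equation}
Expand $\tilde X_e=b_e\tilde U_e+\tilde\xi_e$ in each of the $k$ tensor positions. Each of the $2^k$ terms is a monomial in $\tilde U$ times an independent factor $\langle A',\bigotimes\tilde\xi\rangle$. Here $A'$ is $A$ contracted with some of the $b_e$, so $\|A'\|_F\le C\|A\|_F$.

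If $k\ge3$, then $\E\tilde\xi_e\tilde\xi_e^\tp=0$. If $k=2$, the two positions belong to different views. In both cases Wick's formula for $\E|\langle A',\bigotimes\tilde\xi\rangle|^2$ pairs each factor only with a conjugated factor. There are at most $k!$ such pairings, each contributing at most $(kK)^k\|A'\|_F^2$. This proves (\ref{cov}).

Write $\bar T=\E T+R$ and $\bar T'=\E T+R'$. Then $\langle B,\hat M\rangle=\langle\bar T,B\bar T'\mathbf Q\rangle$. By (\ref{cov}), each of the two terms linear in $R$ or $R'$ has variance at most
\[
Cc_\kappa^2\|Bb\|_2^2\|\mathbf Q\mathbf b\|_2^2/\nu\le C\mu\|Bb\|_2^2/\nu,
\]
because $0\preceq\mathbf Q\preceq I$. Applying (\ref{cov}) twice,
\[
\E\langle R,BR'\mathbf Q\rangle^2\le\frac C\nu\,\E\|BR'\mathbf Q\|_F^2\le\frac{C}{\nu^2}\|B\|_F^2\|\mathbf Q\|_F^2.
\]
Since $\|\mathbf Q\|_F=1$, the lemma follows.
\end{proof}

Let $\mu_d$ be the largest strength among the candidates for view $d$, and put $\theta_d=\nu\mu_d$.

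\begin{lem}\label{lem:round}
There are constants $c_*\in(0,1/K]$ and $C_*$ such that, with probability at least $1-C/\log^2p$, a round has the following properties for every $d$.
\begin{itemize}
\item[(i)] If $\theta_d\ge\sqrt{p_d}\log^2p$, the dense step adds a matrix $Q$ with
\[
b^\tp Qb\ge c_*\min\{1,\theta_d/(p_d\log^2p)\}.
\]
\item[(ii)] If $\theta_d\ge C_*s$, then $\sin^2\angle(\hat v_d,v)\le Cs/\theta_d$, and the sparse step adds a matrix $Q$ with $b^\tp Qb\ge c_*$.
\end{itemize}
\end{lem}

\begin{proof}
By Chebyshev's and Hoeffding's inequalities, the median of $\ell$ independent copies of a variable is within three standard deviations of its mean, except with probability $e^{-\ell/4}$. There are at most $Cp^m$ candidates. So with probability at least $1-Cp^{-2}$, for all candidates and all $i,j$,
\begin{align}
|\nu\check M_{ij}-\theta b_ib_j|&\le C\{\sqrt\theta(|b_i|+|b_j|)+1\},\label{med1}\\
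\big|\nu\check t-\theta\|b\|_2^2\big|&\le C(\sqrt\theta+\sqrt{p_d}).\label{med2}
\end{align}

(i) By (\ref{med2}), the selected candidate has $\theta\ge\theta_d/2$. The last batch is independent of the selection. Lemma \ref{lem:var} with $B=bb^\tp$ shows that $\nu b^\tp\hat Mb\ge\theta\|b\|_2^4/2$, except with probability $C/\theta\le C/\log^2p$.

Summing the lemma over an orthonormal basis of symmetric matrices gives
\[
\E\|\nu\hat M-\theta bb^\tp\|_F^2\le C(\theta p_d+p_d^2).
\]
By Markov's inequality, $\|\nu\hat M\|_F\le C(\theta+p_d\log^2p)$, except with probability $1/\log^2p$. Taking the positive semidefinite part does not decrease $b^\tp\hat Mb$ and does not increase the Frobenius norm. This proves (i).

(ii) Put $y=\sqrt{\theta_d}\,\|b\|_\infty$. By (\ref{bmax}), $y^2\ge C_*/K$. For large $C_*$, every error in (\ref{med1}) is at most $Cy\le y^2/4$. The selected candidate and index therefore satisfy
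\[
\tfrac34y^2\le\nu\check M_{jj}\le\tfrac54y^2,\qquad \tfrac12y^2\le\theta b_j^2\le y^2,\qquad \tfrac12\theta_d\le\theta\le\theta_d.
\]
Put $\beta=\mu b_j/\check M_{jj}^{1/2}$. Then $\beta^2\asymp\mu_d$, and (\ref{med1}) gives
\begin{equation}\label{pilot}
\|\hat b-\beta b\|_\infty\le C/\sqrt\nu.
\end{equation}

Let $\mathbf u\in\mathbb R^{n'}$ and $\Xi$ collect the values of $U_d$ and $\xi_d^\tp$ in the round. Put $\zeta=\Xi^\tp\mathbf u/n'$ and $\Gamma=\Sigma_d-bb^\tp$. Note that $\log p/n'\le1/\nu$. A fourth moment bound for the first quantity below, and a Gaussian tail bound given $\mathbf u$ for the second, show that
\[
\big|\|\mathbf u\|_2^2/n'-1\big|\le\nu^{-1/2},\qquad\|\zeta\|_\infty\le C\nu^{-1/2},
\]
except with probability $C/\log^2p$. Since $\Xi v=0$, we have $S_dv=b\|\mathbf u\|_2^2/n'+\zeta$. Together with (\ref{pilot}), this shows that $\beta v$ is feasible for (\ref{selp}) when $C_0$ is large. The required size of $C_0$ does not depend on $C_*$.

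Put $h=\hat v_d-\beta v$. From $\|\hat v_d\|_1\le\|\beta v\|_1$ we get $\|h\|_1\le2\sqrt s\|h\|_2$. Feasibility of both vectors gives
\[
h^\tp S_dh\le2C_0\nu^{-1/2}\|h\|_1\le4C_0\sqrt{s/\nu}\,\|h\|_2.
\]
By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability at least $1-Ce^{-cn'}$, for all $x$,
\[
\|\Xi x\|_2/\sqrt{n'}\ge\tfrac14\|\Gamma^{1/2}x\|_2-9\sqrt{K\log p/n'}\,\|x\|_1.
\]
Also $s/\nu\le Cs/\theta_d\le C/C_*$. Hence, for large $C_*$,
\begin{align*}
h^\tp S_dh&=\frac{\|\mathbf u\|_2^2}{n'}(b^\tp h)^2+2(b^\tp h)(\zeta^\tp h)+\frac{\|\Xi h\|_2^2}{n'}\\
&\ge\frac1{32}h^\tp\Sigma_dh-C\sqrt{s/\nu}\,\|h\|_2^2\ \ge\ \frac{\|h\|_2^2}{64K}.
\end{align*}
It follows that $\|h\|_2^2\le Cs/\nu$, so $\|h\|_2^2/\|\beta v\|_2^2\le Cs/\theta_d$. This is the bound on the angle. For large $C_*$ it implies $|b^\tp\hat v_d|/\|\hat v_d\|_2\ge1/(2\sqrt K)$, because $b^\tp v=1$.
\end{proof}

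\begin{proof}[Proof of Theorem \ref{thm:upper}]
With probability at least $1-C/\log p$, the conclusions of Lemma \ref{lem:round} hold in all rounds. We work on this event and track a vector $r\in\prod_e[1/a_e,1]$ such that
\begin{equation}\label{inv}
\max_{Q\in\Lc_e}b_e^\tp Qb_e\ge c_*r_e\quad\text{for every }e.
\end{equation}
By (\ref{bmax}), the initial lists satisfy (\ref{inv}) with $r_e=1/a_e$.

Suppose (\ref{inv}) holds at the start of one of the first $L$ rounds. By (\ref{nstar}) there are a view $e$, with $e=d$ or $r_e<1$, and a minimal $\kappa\in\Kc_e$ such that $w_e(r_e)/r^\kappa\le n_d^*$. Thus
\begin{equation}\label{strength}
\mu_e\ge c\,r^\kappa/r_e\ge c\min\{p_er_e,s_e\}/n_d^*.
\end{equation}
In these rounds $\nu\ge cn/\log^2p$. The assumption on $n$ therefore gives $\theta_e\ge2\log^2p\cdot\min\{p_er_e,s_e\}$. There are two cases.

If $p_er_e<s_e$, then $r_e<1$. Since $r_e\ge p_e^{-1/2}$, part (i) of Lemma \ref{lem:round} applies. After the round, (\ref{inv}) holds with $r_e$ replaced by $\min\{1,2r_e\}$.

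If $p_er_e\ge s_e$, part (ii) applies, and (\ref{inv}) holds with $r_e$ replaced by $1$. If moreover $e=d$, call the round \emph{terminal}.

Each nonterminal round takes a coordinate of $r$ that is less than one and either doubles it or raises it to one. This can happen at most $m\lceil\log_2p\rceil$ times, so one of the first $L$ rounds is terminal. In that round (\ref{strength}) gives $\mu_d\ge cs_d/n_d^*$. The lists only grow, so the same bound holds in the final round, where $\nu\ge cn/\log p$. Part (ii) now gives the first claim.

If the assumption on $n$ holds for every view, the argument shows that after $L$ rounds (\ref{inv}) holds with $r=(1,\dots,1)$. Then $\mu_d\ge c$ for every $d$ in the final round, and part (ii) gives the second claim.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:lower}}

We use Theorem 2.2 of Schramm and Wein (2022) in the following form. Let $Y=Y'+\sqrt\eta\,Z$, where $Z$ is standard normal and independent of $(x,Y')$, and all moments are finite. Then every polynomial $f$ of degree at most $D$ satisfies
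\begin{equation}\label{sw}
\E(f(Y)-x)^2\ge\E x^2-\sum_{g=0}^D\frac{\eta^{-g}}{g!}\sum_{z_1,\dots,z_g}\cum(x,Y_{z_1},\dots,Y_{z_g})^2.
\end{equation}
They state it for $x$ a function of $Y'$, with the cumulants of $Y'$. Replacing $x$ by $\E[x\mid Y']$ changes neither $\E[xf(Y)]$ nor these cumulants, and neither does adding $\sqrt\eta Z$ change the cumulants. Applying (\ref{sw}) after conditioning on part of the model follows Even, Giraud and Verzelen (2025).

\paragraph{Step 1: a blocking state.}
Let $\Delta=D^{C_1+1}$. The constant $C_1$ is specified in Step 5 and does not depend on $\Delta$. Choose $C$ in the theorem so that $s_d\ge\Delta^4$ and $n\le n_d^*\Delta^{-k_0-4}$.

Take $r$ attaining (\ref{nstar}), and replace $r_d$ by $\min\{r_d,\Delta^{-2}\}$. Since $a_d\ge\Delta^2$, we still have $r_d\ge1/a_d$. The replacement divides $w_d(r_d)$ by at most $\Delta^4$ and does not increase any $r^\kappa$. Writing $w_e=w_e(r_e)\ge1$, we obtain
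\begin{equation}\label{block}
n\Delta^{k_0}r^\kappa\le w_e\quad\text{whenever }r_e<1\text{ and }\kappa\in\Kc_e.
\end{equation}
Let $F=\{e:\Delta r_e\ge1\}$, and let $H$ be its complement. Then $d\in H$, and $s_e>1$ for every $e\in H$. Call a nonzero multi-index $\lambda$ on $H$ \emph{admissible} if
\begin{equation}\label{adm}
n\prod_{e'\in H}(\Delta r_{e'})^{\lambda_{e'}}\le w_e\quad\text{for every }e\text{ with }\lambda_e\ge1.
\end{equation}
Sums of admissible multi-indices are admissible, because $\Delta r_e<1$ on $H$.

If $\kappa\in\Kc$ has a nonzero restriction $\kappa_H$, then $\kappa_H$ is admissible. To see this, fix $e\in H$ with $\kappa_e\ge1$ and a minimal $\kappa^0\le\kappa$ in $\Kc_e$. With $\tilde r_{e'}=\min\{1,\Delta r_{e'}\}$, the left side of (\ref{adm}) is
\[
n\tilde r^\kappa\le n\tilde r^{\kappa^0}\le n\Delta^{k_0}r^{\kappa^0},
\]
and (\ref{block}) applies.

\paragraph{Step 2: conditional cumulants.}
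For $\lambda\ne0$, let $\gamma_\lambda(U_F)$ be the cumulant of type $\lambda$ of $U_H$ given $U_F$, minus one if $\lambda=2\iota_e$ for some $e$. We claim that $\gamma_\lambda=0$ almost surely unless $\lambda$ is admissible.

For $t$ near the origin,
\[
\E\exp\{t^\tp U-\|t_H\|_2^2/2\}=\exp\Big\{\|t_F\|_2^2/2+\sum_{\kappa\in\Kc}c_\kappa t^\kappa/\kappa!\Big\}.
\]
By Step 1, every nonconstant monomial in $t_H$ on the right has an admissible exponent. So if $\lambda\neq0$ is not admissible, then $\E[\exp(t_F^\tp U_F)He_\lambda(U_H)]=0$ for all small $t_F$, where $He_\lambda$ is the product Hermite polynomial. Uniqueness of Laplace transforms gives $\E[He_\lambda(U_H)\mid U_F]=0$.

As formal power series in $t_H$,
\[
\sum_{\lambda\ne0}\gamma_\lambda\frac{t_H^\lambda}{\lambda!}=\log\Big(1+\sum_{\lambda\ne0}\E[He_\lambda(U_H)\mid U_F]\frac{t_H^\lambda}{\lambda!}\Big).
\]
The claim follows because admissibility is preserved under sums.

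The moment--cumulant formula also gives $|\gamma_\lambda|\le1+k^{2k}\E[\|U\|_\infty^k\mid U_F]$, where $k=|\lambda|$. By (A2), $\E\|U\|_\infty^{2g}\le(Cg)^{2g}$. Consider any product of the $\gamma_\lambda$ with total order $g\le D$, evaluated at the same or different observations. By H\"older's inequality its second moment is at most $D^{Cg}$.

\paragraph{Step 3: reduction to cumulants of the prior.}
Condition on the vectors $v_e$ and all the data in the views $e\in F$. These are independent of $(v_e)_{e\in H}$ and determine $U_F$ in each observation. Each entry of $f$ becomes a polynomial of degree at most $D$ in the data $Y$ from the views in $H$.

For $e\in H$, condition (A3) lets us write
\[
X_e=v_eW_e+\sqrt{1-\eta}\,\xi_e'+\sqrt\eta\,(v_eG_e+\xi_e''),
\]
with $\xi'_e,\xi''_e$ independent $N(0,I-v_ev_e^\tp)$ given $v_e$. The last bracket is standard normal and independent of the other terms and of $v_e$. So (\ref{sw}) applies conditionally, with $x$ equal to any entry of $v_dv_d^\tp$.

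Write $v$ for the concatenation of the $v_e$, $e\in H$. Each index $z_a$ consists of an observation and a coordinate $j_a$ of $v$. For a set $B$ of positions, put $v^B=\prod_{a\in B}v_{j_a}$, and let $\lambda(B)$ count its positions in each view.

Given $v$, the cumulant of $(Y_{z_a})_{a\in B}$ vanishes unless all these entries belong to one observation $i$. In that case it equals $\gamma_{\lambda(B)}(U_F^{(i)})\,v^B$, plus a nonrandom constant when $|B|=2$. Write $x=v^{B_0}$, where $B_0$ consists of two extra positions in view $d$. The law of total cumulance (Brillinger, 1969) gives
\[
\cum(x,Y_{z_1},\dots,Y_{z_g})=\sum_{\{B_1,\dots,B_h\}}\Big(\prod_{l=1}^h\gamma_{\lambda(B_l)}\Big)\cum(v^{B_0},v^{B_1},\dots,v^{B_h}).
\]
The sum is over partitions of the $g$ positions in which each block lies within one observation. The constants disappear because they do not affect a cumulant of order at least two.

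There are at most $g^g$ partitions and $m^g$ ways to assign views to positions. For a partition with $h$ blocks there are $n^h$ ways to assign observations. Apply the Cauchy--Schwarz inequality and Step 2, and sum (\ref{sw}) over the entries of $v_dv_d^\tp$. This gives
\begin{equation}\label{red}
1-\E\|f-v_dv_d^\tp\|_F^2\le\sum_{g=0}^DD^{Cg}\max\Big\{n^h\sum\cum(v^{B_0},\dots,v^{B_h})^2\Big\}.
\end{equation}
The maximum is over partitions and assignments of views for which $\lambda(B_1),\dots,\lambda(B_h)$ are admissible. The inner sum is over the coordinates at all $g+2$ positions.

\paragraph{Step 4: counting.}
Classify the choices of coordinates by their \emph{pattern}, which records which positions fall in the same group of the prior and which have the same coordinate. There are at most $(g+2)^{2(g+2)}$ patterns.

Call each group that is used a \emph{vertex}. A vertex $u$ contains $g_u$ positions and $t_u\ge1$ distinct coordinates. Write $s_u,p_u,q_u,r_u,w_u$ for the parameters of its view. The blocks $B_0,\dots,B_h$ form a hypergraph on the vertices.

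The groups are independent, so the cumulant in (\ref{red}) vanishes unless this hypergraph is connected. It also vanishes if some $g_u=1$, since changing the sign of that group preserves the prior and negates the cumulant.

Any set of $t$ distinct coordinates in a group is entirely nonzero with probability at most $q_u^{-t}$. The moment--cumulant formula therefore gives
\[
|\cum(v^{B_0},\dots,v^{B_h})|\le(g+2)^{2(g+2)}\prod_us_u^{-g_u/2}q_u^{-t_u}.
\]
At most $\prod_us_uq_u^{t_u}$ choices of coordinates have a given pattern, and $q_u\ge p_u/(2s_u)$. So one pattern contributes to the inner sum in (\ref{red}) at most
\begin{equation}\label{pattern}
D^{C(g+1)}\prod_u\frac{s_u^{2-g_u}}{p_u}.
\end{equation}

\paragraph{Step 5: charging blocks to vertices.}
Explore a connected pattern starting from $B_0$. At each step, add a block that meets a vertex already reached, and charge the block to that vertex. The block through which a vertex $u$ is first reached is not charged to $u$. Hence at most $g_u-1$ blocks are charged to $u$.

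For each block $B_l$ with $l\ge1$, use (\ref{adm}) with $e$ the view of the vertex it is charged to. Multiply these inequalities and use $w_u\ge1$ to get
\[
n^h\le\Delta^{-g}\,r_d^2\prod_uw_u^{g_u-1}r_u^{-g_u}.
\]
The factor $r_d^2$ accounts for the two positions of $B_0$. Since $g_u\ge2$ and $w_u=\min\{p_ur_u^2,s_ur_u\}$,
\[
\frac{s_u^{2-g_u}}{p_u}\,w_u^{g_u-1}r_u^{-g_u}=\frac{w_u}{p_ur_u^2}\Big(\frac{w_u}{s_ur_u}\Big)^{g_u-2}\le1.
\]
Combining this with (\ref{red}) and (\ref{pattern}), there is a constant $C_1$, not depending on $\Delta$, such that
\[
1-\E\|f-v_dv_d^\tp\|_F^2\le r_d^2\sum_{g=0}^DD^{C_1(g+1)}\Delta^{-g}.
\]
With $\Delta=D^{C_1+1}$ and $r_d\le\Delta^{-2}$, the right side is at most $2D^{C_1}\Delta^{-4}\le1/D$. \qed

\subsection*{C. Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:two}]
The marginals are normal, so every $(j,k)\in\Kc$ has $j,k\ge1$. The Hermite coefficients have generating function $\exp(\sum_{\kappa\in\Kc}c_\kappa t^\kappa/\kappa!)$. Hence the nonconstant terms of the Hermite expansion have the same minimal indices as $\Kc$.

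Let $(j,k)\in\Kc$ minimize $a_1^ja_2^k$. The choices $r=(1,1)$ and $r=(1/a_1,1/a_2)$ show that $n_1^*\ge\max\{s_1,a_1^ja_2^k\}$.

For the converse, put $x_e=a_er_e\ge1$ and note that $w_e(r_e)\le x_e^2$. If $r_2<1$, the minimum in (\ref{nstar}) is at most
\[
\frac{\min\{x_1^2,x_2^2\}}{r_1^jr_2^k}\le\frac{x_1x_2}{x_1^jx_2^k}\,a_1^ja_2^k\le a_1^ja_2^k.
\]
If $r_2=1$, it is at most $w_1(r_1)/r_1^j$. This is at most $s_1$ when $j=1$, and at most $a_1^j$ when $j\ge2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
The set $\Kc$ consists of $(1,1,0)$, $(0,j,k)$ and possibly some $(0,j',k')$ with $j'\ge j$ and $k'\ge k$. On the range in (\ref{nstar}) we have $r_1=1$, $w_2(r_2)=p_2r_2^2$ and $w_3(r_3)=s_3r_3$.

Take $d=3$. If $r_2=1$, the minimum is $s_3r_3^{1-k}\le s_3^k$. If $r_2<1$, it is
\[
\min\{p_2r_2,\ p_2r_2^{2-j}r_3^{-k},\ s_3r_3^{1-k}r_2^{-j}\}.
\]
The second term is never smaller than the first, and the third is largest at $r_3=1/s_3$. The first and third then agree at $r_2=(s_3^k/p_2)^{1/(j+1)}$, which lies in $[p_2^{-1/2},1]$. Their common value is $(p_2^js_3^k)^{1/(j+1)}\ge s_3^k$, which proves the formula for $n_3^*$.

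For $d=2$, the term $p_2r_2\le p_2$ is always present, and $n_2^*\ge s_2=p_2$. The last assertion is Corollary \ref{cor:two}.
\end{proof}

\end{document}
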